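# THE EXACT RATE OF NOISE AMPLIFICATION IN TRACKING SPARSE INNOVATIONS WITH INCOHERENT SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a sensor network can follow a signal of which at most $s$ entries change at each time instant. The initial state is known and the sensing matrices, which may vary in time, have coherence at most $\mu<1/(2s-1)$. Without noise this is enough for exact tracking. We determine what happens under bounded noise, for the best estimator and the worst sequence of matrices. Suppose the state is $K$-sparse, with $K$ a multiple of $s$ or infinite. The error after $T$ steps is bounded if $(2K-1)\mu<1$, of order $T$ at equality, and of order $\rho^T$ otherwise. We find the base $\rho>1$ exactly. For unrestricted states and $\mu\le 1/(4s-1)$ it equals $(1+\mu)/(1-(2s-1)\mu)$, and a recursive thresholding filter attains it. We also treat Gaussian innovations and noise, with all hyper-parameters revealed to the filter. If $s\ge2$ and $(K-1)\mu>1$, a periodic sequence of matrices forces an error floor that does not decrease with the noise level.

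*Index Terms*— dynamic sparse signals, coherence, lower bounds, Hierarchical Bayesian Kalman filter

## 1. INTRODUCTION

A wireless sensor network saves energy by keeping few nodes awake and rotating that duty among them. Each snapshot is then incomplete, and the sensing matrix changes from one snapshot to the next. If only a few coefficients of the field change between snapshots, one may hope to size the active set for the change rather than for the whole field.

The Hierarchical Bayesian Kalman (HB-Kalman) filter of Karseras, Leung and Dai [1] pursues this idea. It learns the variances of the innovation from each prediction error by Sparse Bayesian Learning (SBL). The guarantee stated in [1] concerns one noiseless snapshot: the sequential algorithm of [2] recovers every $s$-sparse vector when the coherence is below $0.375/s$. The authors suggest that stronger recovery algorithms should give further improvements.

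Without noise, exact recovery of each innovation gives exact tracking by induction. With noise, old errors enter every new prediction error. The question is how much of the guarantee any filter can then retain.

We answer it by computing the worst-case growth rate of the error. Once the coherence exceeds the threshold for recovering the *whole state* from one snapshot, some periodic sequence of matrices makes every estimator amplify the noise exponentially. For unrestricted states and coherence close to $0.375/s$, the loss exceeds 6 dB per time step, and it approaches 10.3 dB for large $s$. A similar obstruction holds in the Gaussian model of [1] when $s\ge 2$ and the state has more than $1+1/\mu$ active entries. These results concern worst-case matrices, and do not apply to the independent Gaussian matrices simulated in [1].

Section 2 sets out the model and reviews earlier guarantees. Section 3 states the results and then proves them. Section 4 gives examples.

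## 2. SYSTEM MODEL

As in [1], the state and the measurements obey

$$x_t=x_{t-1}+q_t,\tag{1}$$

$$y_t=\Phi_tx_t+n_t,\tag{2}$$

with known $\Phi_t\in\mathbb R^{m\times n}$. We take $x_0=0$. For $\mu>0$, we call $(\Phi_t)$ a *$\mu$-schedule* if every $\Phi_t$ has unit columns whose pairwise inner products lie in $[-\mu,\mu]$. By Gershgorin's theorem, every $j$-sparse $z$ then satisfies

$$\|\Phi_tz\|_2^2\ge(1-(j-1)\mu)\|z\|_2^2.\tag{3}$$

A trajectory is *admissible* if every $q_t$ is $s$-sparse and every $x_t$ is $K$-sparse. Here $K=Ls$, where $L$ is a positive integer or $\infty$. For noise $\|n_t\|_2\le\epsilon$, with $\epsilon>0$, define

$$\mathcal E_T=\sup_{(\Phi_t)}\ \inf_{\hat x_T}\ \sup_{(x_t),(n_t)}\|\hat x_T-x_T\|_2 .$$

The outer supremum is over $\mu$-schedules of all dimensions, and the inner one is over admissible trajectories and noise. The estimator is any function of $y_1,\dots,y_T$. Thus $\mathcal E_T$ is the best guarantee that can follow from coherence alone.

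### 2.1. Guarantees for one snapshot

The condition $(2s-1)\mu<1$ ensures exact recovery of $s$-sparse vectors [3]. It also ensures stable recovery, and it is sharp [4]. Ament and Gomes [5] relate sequential SBL to stepwise regression and prove noisy guarantees for the latter. We therefore work in the whole range $\mu<1/(2s-1)$, which contains that of [1].

### 2.2. Guarantees over time

The time-invariant bounds of [6, 7] require the restricted isometry property (RIP) at an order no smaller than the sparsity of the state, together with conditions on amplitudes. The bound of [8] takes the rows of all matrices from the first matrix, in nested fashion. Closest to our setting, Ba et al. [9] prove exact noiseless recovery when each $\Phi_t$ has the RIP at an order depending only on the sparsity of the increment. They also derive error bounds under noise. We know of no earlier determination of the worst-case growth rate in time.

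The mechanism behind our lower bounds is classical: unstable zeros limit the accuracy of a filter as the noise vanishes [10]. Poe et al. [11] use zeros along periodic support patterns to characterise noiseless invertibility with sparse inputs. Our contribution is to determine exactly how unstable such dynamics can be under a coherence constraint.

## 3. THE LIMITS OF TRACKING

One equation governs both of our main results. Let $k\ge2$ be an integer with

$$\gamma=1-(k-1)\mu>0,\qquad (kL-1)\mu\ge1 .$$

For $1\le j<L$, define the following functions of $r$:

$$R=\sum_{1\le j<L}r^j,\qquad c_j=\min\{k\mu,\ k\mu R+(1-\mu)r^j\}.$$

Consider the equation

$$\sum_{1\le j<L}r^jc_j=\gamma.\tag{4}$$

Its left side is continuous, strictly increasing, and zero at $r=0$. As $r\uparrow1$ it tends to $(L-1)k\mu\ge\gamma$. Hence (4) has a unique root in $(0,1]$, and the root is below $1$ exactly when $(kL-1)\mu>1$. From now on $r$, $R$ and $c_j$ denote the values at this root, and $\rho=1/r$.

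If $(2k-1)\mu\le1$, then $k\mu\le\gamma\le k\mu R$. So $R\ge1$, all $c_j$ equal $k\mu$, and (4) becomes

$$\sum_{0\le j<L}\rho^{-j}=\frac{1+\mu}{k\mu}.\tag{5}$$

For $L=\infty$ this gives $\rho=(1+\mu)/\gamma$. If instead $(2k-1)\mu>1$ and $L=\infty$, then $R<1$ and $\gamma<k\mu R$, so that $2<\rho<(1+\mu)/\gamma$.

### 3.1. Performance Limits

**Theorem 1.** *Let $(2s-1)\mu<1$, $K=Ls$, $k=2s$ and $T\ge1$.*

*(a) If $(2K-1)\mu<1$, then $\mathcal E_T\le 2\epsilon/\sqrt{1-(2K-1)\mu}$.*

*(b) If $(2K-1)\mu=1$, then $\epsilon T/(2KL)\le\mathcal E_T\le4\sqrt k\,L\epsilon T/\gamma$.*

*(c) If $(2K-1)\mu>1$, including $K=\infty$, then*

$$\frac{\epsilon\rho^T}{\sqrt k\,(1+R)}\ \le\ \mathcal E_T\ \le\ \frac{4\sqrt k\,(1+R)}{\gamma(\rho-1)}\,\epsilon\rho^T .\tag{6}$$

*For finite $K$, a single schedule of period $L$ gives the lower bound in (6) for all $T$. Such a schedule exists whenever $n\ge2K$ and $m\ge2K+4\mu^{-2}\ln n$. If the entries of the state are confined to $[-1,1]$, it still forces an error of at least the smaller of $\sqrt k/2$ and that lower bound.*

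The condition in (a) is the one needed to recover a $K$-sparse vector from a single snapshot. For worst-case bounded error, therefore, sparse innovations do not relax the coherence requirement at all. Coherence $\mu$ also bounds the RIP constant of order $j$ by $(j-1)\mu$. So for unrestricted states, no RIP assumption on the individual matrices, of any fixed order and positive constant, excludes exponential growth.

Theorem 1 lets an adversary choose the signal and the noise. The next result uses the Gaussian model of [1] instead. Let $q_t\sim\mathcal N(0,\Gamma_t)$ and $n_t\sim\mathcal N(0,\sigma^2I)$ be independent, with $\sigma>0$. Each $\Gamma_t$ is diagonal with at most $s$ non-zero entries, all within one fixed set of $K$ indices. Let $\mathcal M_T$ be the minimum mean squared error for $x_T$ given $y_1,\dots,y_T$, when all the $\Gamma_t$ are known.

**Theorem 2.** *Let $k=s\ge2$, $(s-1)\mu<1$, $K=Ls<\infty$ and $(K-1)\mu>1$. For every $\mu$-schedule and every such sequence $(\Gamma_t)$,*

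$$\mathcal M_T\le\frac{4sK(1+R)^2}{\gamma^2(\rho-1)^2}\,\sigma^2\rho^{2T}.$$

*There are a $\mu$-schedule and a sequence $(\Gamma_t)$ with entries in $\{0,1\}$, both of period $L$, such that for all $\sigma>0$ and $T\ge1$,*

$$\mathcal M_T\ge\left[\frac1{1-\rho^{-2}}+\frac{K(1+R)^2}{\sigma^2\rho^{2T}}\right]^{-1}.\tag{7}$$

In this example $\liminf_T\mathcal M_T\ge1-\rho^{-2}$, however small $\sigma$ is. The error reaches half of that level within $\log_\rho(1/\sigma)+O(1)$ steps as $\sigma\to0$. The bound applies to the HB-Kalman filter with any method of learning the hyper-parameters, since it holds even when they are given.

Two further statements complete the picture. The first shows that the exponential growth comes from switching the sensors.

**Proposition 1.** *If a $\mu$-schedule has period $\ell$ and $(2s\ell-1)\mu<1$, some estimator has error at most $4\epsilon\lceil T/\ell\rceil/\sqrt{1-(2s\ell-1)\mu}$ on all admissible trajectories.*

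In particular, keeping any one matrix of the schedule in Theorem 1 gives at most linear growth. The second statement shows that a simple filter attains the optimal base when $K=\infty$ and $\mu\le1/(4s-1)$.

**Proposition 2.** *Let $(2s-1)\mu<1$ and $\bar\rho=(1+\mu)/(1-(2s-1)\mu)$. A recursive soft-thresholding filter that knows $s$, $\mu$ and $\epsilon$ achieves $\|\hat x_T-x_T\|_1\le3\epsilon\bar\rho^{\,T}/\mu$ for every $\mu$-schedule and admissible trajectory.*

### 3.2. Growth of an unobserved difference

We first bound how quickly two trajectories can separate while their measurements stay close.

**Lemma 1.** *Let $d_0=0$, let each $d_t$ be $kL$-sparse, and let each $d_t-d_{t-1}$ be $k$-sparse. For a $\mu$-schedule, put $\eta_t=\|\Phi_td_t\|_2$. Then*

$$\|d_T\|_2\le\sqrt k\,(1+R)B_T,\qquad B_t=\frac2\gamma\sum_{\tau=1}^t\rho^{t-\tau}\eta_\tau .$$

*Proof.* Set $d_t=0$ and $B_t=0$ for $t\le0$. Sort the entries of $d_t$ by decreasing magnitude and cut them into groups of $k$. This writes $d_t=\sum_{0\le j<L}d_t^{(j)}$. Let $a_t=\|d_t^{(0)}\|_2/\sqrt k$.

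The vectors $d_t$ and $d_{t-j}$ differ in at most $jk$ places. So the $(jk+i)$-th largest magnitude in $d_t$ is at most the $i$-th largest in $d_{t-j}$. Hence

$$\|d_t^{(j)}\|_2\le\sqrt k\,a_{t-j},\qquad\|d_t^{(j)}\|_1\le k\,a_{t-j}.\tag{8}$$

We prove $a_t\le B_t$ by induction. Put $\beta=\rho B_{t-1}$, so that $a_{t-j}\le\beta r^j$ for $j\ge1$. We may assume $a_t>\beta$.

Let $\mathcal A=\{j:c_j=k\mu\}$ and $\mathcal B=\{j:c_j<k\mu\}$. Write $d_t=u+z+w$, where $u=d_t^{(0)}$, and $z$ and $w$ collect the groups in $\mathcal A$ and $\mathcal B$ respectively. With $G=\Phi_t^\top\Phi_t$,

$$u^\top Gu=w^\top Gw-(u-w)^\top Gz+(u-w)^\top Gd_t .$$

The three vectors have disjoint supports, so (3) and the coherence bound give

$$\begin{aligned}\gamma ka_t^2\le{}&\mu\|u\|_1\|z\|_1+\Big[\mu\|w\|_1\big(\|z\|_1+\|w\|_1\big)+(1-\mu)\|w\|_2^2\Big]\\&+\eta_t\big(\|u\|_1+\|w\|_1\big).\end{aligned}$$

By (8), the first term is at most $ka_t\beta\sum_{j\in\mathcal A}r^jc_j$. The bracket is at most

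$$k\beta^2\sum_{j\in\mathcal B}r^j\big(k\mu R+(1-\mu)r^j\big)\le ka_t\beta\sum_{j\in\mathcal B}r^jc_j .$$

If $\mathcal B$ is non-empty then $R<1$. So in all cases $\|w\|_1\le k\beta$, and the last term is at most $2k\eta_ta_t$. Using (4) and dividing by $\gamma ka_t$, we obtain $a_t\le\beta+2\eta_t/\gamma=B_t$.

Finally, sum the first inequality of (8) over $j$ and use $B_{T-j}\le r^jB_T$. ∎

### 3.3. An extremal schedule

In this subsection $L$ is finite and $(kL-1)\mu>1$, so $r<1$. We construct an incoherent matrix whose kernel contains a vector that decays by the factor $r$ from one block of $k$ entries to the next. Rotating the blocks will then hide a signal that grows by the factor $\rho$ at each step. The case $R>1$ needs the following fact.

**Lemma 2.** *Suppose $R>1$, and put $b_j=r^j$ for $1\le j<L$. There is a symmetric matrix $(f_{jl})$ with*

$$0\le f_{jl}\le(k-\delta_{jl})b_jb_l,\qquad\sum_lf_{jl}=(kR-1)b_j^2 ,$$

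*where $\delta_{jl}$ is the Kronecker symbol.*

*Proof.* It suffices to find a matrix within these bounds whose rows and columns both have the stated sums, and to average it with its transpose. For an index set $S$, let $Q_S=\sum_{j\in S}b_j^2$. By the max-flow min-cut theorem, such a matrix exists if all index sets $P,N$ satisfy

$$(kR-1)(Q_P-Q_N)\le kp(R-\nu)-Q_{P\setminus N},$$

where $p=\sum_{j\in P}b_j$ and $\nu=\sum_{j\in N}b_j$. The right side is the capacity from the rows in $P$ to the columns outside $N$.

Let $\omega=\sum_{j\in P\cap N}b_j$. Deleting $P\cap N$ from both sets preserves the left side and changes the right side by $k\omega(p+\nu-\omega-R)\le0$. We may therefore take $P$ and $N$ disjoint, so that $p+\nu\le R$. Since $k\ge2$, it is enough to show that

$$\Delta:=R(p-Q_P)+(R-\tfrac12)Q_N-p\nu\ge0 .$$

Put $h=\rho-1$ and $\alpha=b_{L-1}$. Geometric summation gives

$$1-b_j=h\sum_{l\le j}b_l,\qquad b_j=\alpha+h\sum_{l>j}b_l,\qquad\alpha+hR=1 .$$

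Multiply the first identity by $b_j$, sum over $j\in P$, and keep only the terms with $l\in P$. This gives $p-Q_P\ge h(p^2+Q_P)/2$. In the same way the second identity gives $Q_N\ge\alpha\nu+h(\nu^2-Q_N)/2$. Equivalently,

$$(2+h)(p-Q_P)\ge h(p^2+p),\qquad(2+h)Q_N\ge2\alpha\nu+h\nu^2 .$$

Since $2+h=2\alpha+h(2R+1)$, it follows that

$$(2+h)\Delta\ge\alpha\nu(2R-2p-1)+hX,\tag{9}$$

where

$$X=R(p-\nu)^2+p(R-\nu)-\tfrac12\nu^2\ \ge\ (p-\nu)^2+p^2-\tfrac12\nu^2=\tfrac12(2p-\nu)^2 .$$

If $N$ is empty or $R-p\ge\frac12$, both terms on the right of (9) are non-negative.

Otherwise $\alpha\le\nu\le R-p<\frac12<p$. Then $p>R/2$ and $hR>\frac12$, so $X\ge p^2/2\ge R/8$ and $hX\ge\frac1{16}$. The other term is at least $-\alpha\nu(1-2\nu)\ge-\frac1{16}$. ∎

**Lemma 3.** *Divide $kL$ coordinates into blocks $0,\dots,L-1$ of size $k$, and let $v$ equal $r^j$ on block $j$. There is a matrix $\Psi$ with unit columns, coherence at most $\mu$, and $\Psi v=0$.*

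*Proof.* Let $u$ be the restriction of $v$ to blocks $1,\dots,L-1$, and let $J$ denote an all-ones matrix. We first find a positive semidefinite $H$, with unit diagonal and other entries in $[-\mu,\mu]$, such that

$$(Hu)_i=c_j\quad\text{for $i$ in block $j$}.\tag{10}$$

We take $H=\lambda J+(1-\lambda)(I-W)$, where $0\le\lambda\le\mu$ and $W$ is symmetric with zero diagonal. We require, entrywise,

$$0\le W\le\frac{\mu+\lambda}{1-\lambda},\qquad Wu\le u .\tag{11}$$

The first condition puts the entries of $H$ in the required range. As $u>0$, the second bounds the spectral radius of $W$ by one, so $H\succeq0$.

*Case $R\le1$.* Take $\lambda=\mu$. We can write $c_j=k\mu R+(1-\mu)(1-g_j)r^j$ with $g_j\in[0,1]$. Let $W$ equal $g_j/(k-1)$ between distinct indices of block $j$, and zero elsewhere. Then (10) holds and $Wu\le u$. By (4), $\gamma\le k\mu R\le k\mu$. This rearranges to $1/(k-1)\le2\mu/(1-\mu)$, which gives (11).

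*Case $R>1$.* Now $c_j=k\mu$, and (4) reads $1=\mu(kR+k-1)$. Take $\lambda=\mu/R$. Since $R-\mu=\mu(R+1)(kR-1)$, the upper limit in (11) is $1/(kR-1)$. For distinct indices $i,i'$ in blocks $j,l$, set

$$W_{ii'}=\frac{f_{jl}}{(kR-1)(k-\delta_{jl})b_jb_l}.$$

Lemma 2 gives (11) with $Wu=u$. Every entry of $Hu$ is then $\lambda kR=k\mu$, as required.

Now choose unit vectors $\psi_i$ with Gram matrix $H$ as the columns for blocks $1,\dots,L-1$, and let $w=\sum_iu_i\psi_i$. By (10) and (4), $\|w\|_2^2=k\gamma$. Choose $\xi_1,\dots,\xi_k$ orthogonal to all the $\psi_i$, with Gram matrix $(1+\mu)(I-J/k)$. These vectors sum to zero. Let the columns for block $0$ be $\xi_l-w/k$, for $1\le l\le k$. Their Gram matrix is

$$(1+\mu)(I-J/k)+\gamma J/k=(1+\mu)I-\mu J .$$

Their inner products with the columns of block $j$ equal $-c_j/k\in[-\mu,0]$. They sum to $-w$, so $\Psi v=0$. ∎

**The schedule.** Let $\Phi_t$ be $\Psi$ with block $j$ of its columns moved to position $(t-j)\bmod L$. Starting from $d_0=0$, obtain $d_t$ from $d_{t-1}$ by setting every entry of block $t\bmod L$ to $\rho^t$.

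For $t\ge L$, the vector $d_t$ is the corresponding rearrangement of $\rho^tv$. For $t<L$ it lacks the entries $\rho^{t-j}$ with $j\ge t$, whose sum is at most $k(1+R)$. Therefore, for $t\ge1$,

$$\|d_t\|_2\ge\sqrt k\,\rho^t,\qquad\|\Phi_td_t\|_2\le\begin{cases}k(1+R),&t<L,\\0,&t\ge L.\end{cases}\tag{12}$$

The matrix $\Psi$ has rank at most $kL-1$, so $kL-1$ rows suffice. To reach any $n\ge kL$, take its direct sum with a fixed matrix of coherence at most $\mu$, and pad $d_t$ with zeros. Any $m'\ge4\mu^{-2}\ln n$ additional rows are enough. Indeed, by Hoeffding's inequality, independent entries $\pm1/\sqrt{m'}$ violate the coherence bound with probability less than $n^2e^{-m'\mu^2/2}\le1$.

### 3.4. Proofs of the main results

*Proof of Theorem 1.* For the upper bounds, output the final state of any admissible trajectory that fits every $y_t$ to within $\epsilon$. Its difference $d_t$ from the true trajectory is $2K$-sparse, has $2s$-sparse increments, and satisfies $\|\Phi_td_t\|_2\le2\epsilon$. Part (a) follows from (3). The upper bounds in (b) and (c) follow from Lemma 1, with $\rho=1$ and $1+R=L$ in (b).

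For the lower bound in (c) with finite $K$, we apply the standard two-point argument to the schedule of Section 3.3. Split each block into two halves of size $s$. Let $x_t$ be $\kappa d_t$ restricted to the first halves, and let $x_t'$ be $-\kappa d_t$ restricted to the second halves. Both trajectories are admissible, and $x_t-x_t'=\kappa d_t$.

Take $\kappa=2\epsilon/(k(1+R))$. By (12), the data $y_t=\Phi_t(x_t+x_t')/2$ fit both trajectories to within $\epsilon$. On one of them, any estimator errs by at least $\kappa\sqrt k\,\rho^T/2$, which is the bound in (6). For bounded states, replace $\kappa$ by $\min\{\kappa,\rho^{-T}\}$ and keep both trajectories constant after time $T$.

For $K=\infty$, fix $T$ and let $L\to\infty$ in the finite bound. The left side of (4) increases pointwise to its version for $L=\infty$, which is strictly increasing in $r$. Hence $r$ converges to its value for $L=\infty$. That value is below one, so $R$ converges too.

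For the lower bound in (b), use one fixed matrix with $2K$ columns and Gram matrix $(1+\mu)I-\mu J$. Its kernel contains the all-ones vector $\mathbf 1$. Let $d_t-d_{t-1}$ be the indicator of block $t\bmod L$. Then $d_t-\lfloor t/L\rfloor\mathbf 1$ has entries in $\{0,1\}$, so $\|\Phi d_t\|_2\le2K$. Also $\|d_T\|_2\ge T/L$. The same two-point argument applies with $\kappa=\epsilon/K$. ∎

*Proof of Theorem 2.* For the upper bound, minimise $\sum_{t\le T}\rho^{-t}\|y_t-\Phi_t\hat x_t\|_2^2$ over trajectories whose increments have the known supports. Lemma 1 applies to $d_t=\hat x_t-x_t$ with $k=s$.

Let $\Pi_t$ be the orthogonal projection onto the span of the $K$ relevant columns of $\Phi_t$. In the weighted norm, $(\Phi_td_t)_t$ is an orthogonal projection of $(\Pi_tn_t)_t$. Hence $\mathbb E\sum_t\rho^{-t}\eta_t^2\le K\sigma^2/(\rho-1)$. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{t\le T}\rho^{-t}\eta_t\Big)^2\le\frac{K\sigma^2}{(\rho-1)^2},$$

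and Lemma 1 gives the claim.

For the lower bound, use Section 3.3 with $k=s$, and let the diagonal of $\Gamma_t$ be the indicator of block $t\bmod L$. Stack the active innovations up to time $T$ into $\vartheta\sim\mathcal N(0,I)$. Write $x_T=C\vartheta$, and write the stacked noiseless measurements as $M\vartheta$. The posterior covariance of $\vartheta$ is $\Lambda^{-1}$, where $\Lambda=I+M^\top M/\sigma^2$.

By Cauchy–Schwarz, $\Lambda^{-1}\succeq zz^\top/(z^\top\Lambda z)$ for every $z\ne0$. Let $z$ be the stacked increments of $(d_t)$. Then

$$\mathcal M_T=\operatorname{tr}(C\Lambda^{-1}C^\top)\ge\frac{\|d_T\|_2^2}{\|z\|_2^2+\sigma^{-2}\sum_{t\le T}\|\Phi_td_t\|_2^2}.$$

The increment at time $t$ has $s$ entries in $[0,\rho^t]$, so $\|z\|_2^2\le s\rho^{2T}/(1-\rho^{-2})$. By (12), the sum in the denominator is at most $Ks(1+R)^2$, and the numerator is at least $s\rho^{2T}$. This proves (7). ∎

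*Proof of Proposition 1.* Use the estimator from the proof of Theorem 1, and set $d_t=0$ for $t\le0$. The vector $d_t-d_{t-\ell}$ is $2s\ell$-sparse. By periodicity, its image under $\Phi_t$ has norm at most $4\epsilon$. Apply (3) and sum over $t=T,T-\ell,\dots$ ∎

*Proof of Proposition 2.* The inner loop adapts the coherence analysis of iterative thresholding in [12]. Put $\theta=\mu/(1+\mu)$ and $\gamma=1-(2s-1)\mu$, so that $2s\theta=1-1/\bar\rho$. Define $E_0=0$ and $E_t=\bar\rho(E_{t-1}+3s\epsilon)$, and start from $\hat x_0=0$.

Suppose $\|\hat x_{t-1}-x_{t-1}\|_1\le E_{t-1}$. Let $w=x_t-\hat x_{t-1}$ and $y_e=y_t-\Phi_t\hat x_{t-1}$. Applying (3) to $q_t$ gives

$$\|w\|_1\le D_0:=E_{t-1}+\sqrt{s/\gamma}\,\big(\|y_e\|_2+E_{t-1}+\epsilon\big).$$

Starting from $w_0=0$, iterate

$$\tau_i=\theta D_i+\epsilon,\qquad w_{i+1}=\operatorname{soft}_{\tau_i}\!\Big(w_i+\frac{\Phi_t^\top(y_e-\Phi_tw_i)}{1+\mu}\Big),\qquad D_{i+1}=E_{t-1}+2s\tau_i .$$

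All entries of $I-\Phi_t^\top\Phi_t/(1+\mu)$ lie in $[-\theta,\theta]$. So if $\|w_i-w\|_1\le D_i$, the vector being thresholded is within $\tau_i$ of $w$ in every coordinate. After thresholding, the error in coordinate $j$ is at most $\min\{|w(j)|,2\tau_i\}$. Use the second bound on the support of $q_t$ and the first elsewhere. This gives $\|w_{i+1}-w\|_1\le D_{i+1}$.

The numbers $D_i$ converge to $\bar\rho(E_{t-1}+2s\epsilon)$ with ratio $1-1/\bar\rho$. After $i=\lceil\bar\rho\ln(1+D_0/\epsilon)\rceil$ iterations we have $D_i\le E_t$, and we set $\hat x_t=\hat x_{t-1}+w_i$. Finally, $E_T\le3\epsilon\bar\rho^{\,T}/(2\theta)\le3\epsilon\bar\rho^{\,T}/\mu$. ∎

## 4. EXAMPLES

### 4.1. Three active sensors

Take $s=1$, $K=2$ and $\mu=4/11<0.375$. Lemma 3 produces the rank-three Gram matrix

$$\Psi^\top\Psi=\frac1{77}\begin{pmatrix}77&-28&-28&-28\\-28&77&-28&-28\\-28&-28&77&-13\\-28&-28&-13&77\end{pmatrix},$$

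whose kernel is spanned by $(8,8,7,7)^\top$. Alternate $\Psi$ with the matrix obtained by exchanging its two pairs of columns. Both matrices meet the condition of [1], and either one used alone allows an error of order at most $\epsilon T$. When they alternate, every estimator has worst-case error of order at least $\epsilon(8/7)^T$.

### 4.2. Coherence $0.375/s$

The table gives $\rho$ at $\mu=0.375/s$, computed from (4) and rounded. Since $\rho$ is continuous in $\mu$, schedules that meet the strict condition of [1] come arbitrarily close to these values.

| | Theorem 1, $K=2s$ | Theorem 1, $K=\infty$ | Theorem 2, $K\to\infty$ |
|---|---|---|---|
| $s=1$ | 1.20 | 2.18 | not covered |
| $s=4$ | 2.18 | 2.86 | 1.52 |
| $s\to\infty$ | $\sqrt7\approx2.65$ | 3.26 | 1.60 |

For large $s$ and unrestricted states, sensors that are 60 dB quieter extend the guaranteed tracking horizon by only about six steps.

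## 5. CONCLUSIONS

Coherence at the level of the innovation gives exact tracking without noise. With noise, and beyond the single-snapshot threshold for the state, the best guarantee it can give grows exponentially, with the base determined by (4). In the Gaussian model of Theorem 2, even exact knowledge of the hyper-parameters leaves an error floor. A time-uniform guarantee proportional to the noise level, for the HB-Kalman filter or any other, therefore needs further assumptions in these regimes, either on the signal or on how successive sensing matrices relate to each other.
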